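\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,microtype}
\usepackage[most]{tcolorbox}
\tcbset{breakable}
\usepackage{enumitem}
\setlist[enumerate]{topsep=4pt,itemsep=2pt,leftmargin=1.5em,label=\textbf{\arabic*.}}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal D_n}
\newcommand{\Dz}{\mathcal D_n^{\circ}}
\newcommand{\cC}{\mathcal C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Po}{\mathbf{Poi}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\dto}{\overset{d}{\to}}

\title{\textbf{A short proof of the cycle structure of best-response dynamics in random bimatrix games}}
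\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karelas, Lugosi and Zhang determined the typical cycle structure of best-response dynamics in five models of $n\times n$ games built from i.i.d.\ continuous payoffs: independent, symmetric, antisymmetric, zero-sum and common-interest games. We give a short, self-contained proof of their theorems. The main step is a coupling: pair up the payoffs of an independent game, and in each pair replace the smaller number by minus the larger. Depending on the pairing, the result is a random antisymmetric or zero-sum game, and with probability $1-O(n^{-1/2})$ it has exactly the same cycles of length at least four as the independent game. The independent and symmetric models reduce to a uniform permutation by a classical argument. In common-interest games, repeated trials replace the second moment computation for the longest path.
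\end{abstract}

\section{Introduction}

Two players who alternately choose a best response to each other's last move must, in a finite game, eventually repeat themselves. They either stop at a pure Nash equilibrium or run around a longer cycle forever. Karelas, Lugosi and Zhang \cite{KLZ} described the number and the lengths of these cycles in five types of random games.

Three of the five types give the same answers for cycles of length at least four: independent, antisymmetric and zero-sum games. In \cite{KLZ} this emerges from a separate moment calculation for each type. We show that an antisymmetric or zero-sum game can be constructed from an independent one so that, with high probability, these cycles are the same. Checking this involves only one cycle at a time, and the results for both dependent models then follow from the independent case.

\subsection{Random payoffs and best-response maps}

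Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The row player has an $n\times n$ payoff matrix $\bm A=(a_{ij})$ whose entries are i.i.d.\ with a continuous distribution. The column player's matrix $\bm B=(b_{ij})$ is an independent copy of $\bm A$ in an \emph{independent} game. It equals $\bm A^{\mathsf T}$ in a \emph{symmetric} game, $-\bm A^{\mathsf T}$ in an \emph{antisymmetric} game, $-\bm A$ in a \emph{zero-sum} game, and $\bm A$ in a \emph{common-interest} game.

\begin{tcolorbox}
\begin{definition}
The best-response maps $f,g:[n]\to[n]$ are
\[
f(i)=\operatorname*{arg\,max}_{j} b_{ij},\qquad g(j)=\operatorname*{arg\,max}_{i} a_{ij}.
\]
The best-response digraph $\D$ has row vertices $r_1,\dots,r_n$, column vertices $c_1,\dots,c_n$, and arcs $r_i\to c_{f(i)}$ and $c_j\to r_{g(j)}$. The \emph{payoff} of a potential arc $r_i\to c_j$ is $b_{ij}$, and that of $c_j\to r_i$ is $a_{ij}$.
\end{definition}
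\end{tcolorbox}

The maps are almost surely well defined. They depend only on the relative order of the entries, so in each model the law of $\D$ is the same for all continuous payoff distributions.

Let $X_\ell$ be the number of $2\ell$-cycles of $\D$, so that $X_1$ counts pure Nash equilibria. Let $T_n=\sum_\ell X_\ell$, let $2\ell_{\max}$ be the length of the longest cycle, and let $L_n$ be the largest number of arcs in a directed path with distinct vertices.

\subsection{Overview of results and related work}

The following theorem collects the main results of \cite{KLZ}: the cycle structure summarized in their Table~2, and their theorem on the longest path. The two $O(1)$ terms are stated there as $o(\log n)$.

\begin{tcolorbox}
\begin{theorem}[Karelas, Lugosi and Zhang]\label{thm:main}
Let $n\to\infty$. Below, $\ell=o(n^{2/3})$ in the formulas for $\EE X_\ell$, and $\ell$ is fixed in the limit laws.
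\begin{enumerate}
\item In independent, antisymmetric and zero-sum games, with $\ell\ge2$ in the zero-sum case,
\begin{gather*}
\EE X_\ell\sim\tfrac1\ell e^{-\ell^2/n},\qquad X_\ell\dto\Po(1/\ell),\\
\EE T_n=\tfrac12\log n+O(1),\qquad \ell_{\max}=\Theta_{\PP}(\sqrt n).
\end{gather*}
\item In symmetric games, with independent $W_1\sim\Po(1/\ell)$ and $W_2\sim\Po(1/(2\ell))$,
\begin{gather*}
\EE X_\ell\sim\tfrac1\ell e^{-\ell^2/(2n)}\ind{\ell\text{ odd}}+\tfrac1\ell e^{-2\ell^2/n},\qquad
X_\ell\dto W_1\ind{\ell\text{ odd}}+2W_2,\\
\EE T_n=\tfrac34\log n+O(1),\qquad \ell_{\max}=\Theta_{\PP}(\sqrt n).
\end{gather*}
\item In common-interest games every cycle has length $2$, $\EE T_n=n^2/(2n-1)$, and $L_n\log\log n/\log n\to1$ in probability.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

We also recover the exact formulas and the finer error terms in the theorems of \cite{KLZ}. Table~\ref{tab} shows where.

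\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}l|lll@{}}
\toprule
Games & Theorems of \cite{KLZ} & Argument here & Section\\
\midrule
Independent & 2.1--2.3 & cycles of the map $g\circ f$ & \ref{sec:ind}\\
Symmetric & 3.3--3.6 & cycles of the map $f$ & \ref{sec:sym}\\
Antisymmetric & 4.1, 4.5, 4.6 & coupling with an independent game & \ref{sec:coupling}\\
Zero-sum & 6.2, 6.3 & the same coupling & \ref{sec:coupling}\\
Common-interest & 5.3, 5.4 & repeated trials & \ref{sec:common}\\
\bottomrule
\end{tabular}
\caption{The theorems of \cite{KLZ} and their proofs in this paper.}
\label{tab}
\end{table}

\noindent\textbf{Pure Nash equilibria.}
The variable $X_1$ was studied by Powers \cite{Powers} for independent games, by Goldman \cite{Goldman} for zero-sum games, and by Stanford \cite{St96,St99} for symmetric and common-interest games. We do not reprove its normal limit in common-interest games, which \cite{KLZ} quotes from earlier work.

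\medskip\noindent\textbf{Random mappings.}
Studying a random mapping through the permutation of its cyclic points is a classical method; see B.~Harris \cite{BHarris} and Purdom and Williams \cite{PW}. Jaworski \cite{Jaworski} treated random bipartite mappings, which are the digraphs of independent games, and this connection is pointed out in \cite{KLZ}. Lemma~\ref{lem:map} belongs to this theory, and we claim no novelty for it.

\medskip\noindent\textbf{Antisymmetric and zero-sum games.}
The only earlier proofs we know of for the cycle results are those of \cite{KLZ}. They use hypergeometric estimates in one model and a $2\ell$-dimensional integral in the other. These are then extended to families of cycles and fed into factorial moment and second moment arguments. Our coupling, which we have not seen elsewhere, removes these steps from the proof of Theorem~\ref{thm:main}. We keep from \cite{KLZ} the notion of a symmetric pair of arcs, and the bound $(n-1)^{-2\ell}$ on the probability of a cycle, which we prove without integration. Section~\ref{sec:finer} shortens two of their calculations to recover their second-order error terms; Theorem~\ref{thm:main} does not depend on it.

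\medskip\noindent\textbf{Common-interest games.}
The probability of a given path was found by Collevecchio, Mimun, Quattropani and Scarsini \cite[Eq.~(7.2)]{CMQS}. The expected path count, and hence the upper bound on $L_n$, are derived as in \cite{KLZ}. Their lower bound analyzes disjoint and merging pairs of paths. We instead run the dynamics repeatedly from new starting points.

\subsection{Probabilistic tools and asymptotic notation}

We write $\xi_n=\Theta_{\PP}(\sqrt n)$ if both $\xi_n/\sqrt n$ and its reciprocal are bounded in probability. All constants implied by $O(\cdot)$ are absolute. Put
\[
(n)_\ell=n(n-1)\cdots(n-\ell+1),\qquad q_\ell=\frac{(n)_\ell}{n^\ell},\qquad \mu_\ell=\frac{q_\ell^2}{\ell}.
\]
The set $\cC_{2\ell}$ of potential $2\ell$-cycles of $\D$ has $(n)_\ell^2/\ell=n^{2\ell}\mu_\ell$ elements. The usual birthday estimates are
\begin{equation}\label{eq:q}
1-\frac{\ell^2}{2n}\le q_\ell\le e^{-\ell(\ell-1)/(2n)},
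\qquad\text{and}\qquad q_\ell\sim e^{-\ell^2/(2n)}\ \text{ if }\ell=o(n^{2/3}).
\end{equation}
Hence $\sum_\ell q_\ell=O(\sqrt n)$ and, for $\theta\in\{1,2\}$,
\begin{equation}\label{eq:cut}
\sum_{\ell\ge1}\frac{\bigl|q_\ell^\theta-\ind{\ell\le\sqrt n}\bigr|}{\ell}
\le\sum_{\ell\le\sqrt n}\frac\ell n+\frac1{\sqrt n}\sum_{\ell>\sqrt n}q_\ell=O(1).
\end{equation}

For a continuous random variable $a$ and constants $y,z$, we have
\begin{equation}\label{eq:corr}
\PP(y<a<z)\le\PP(a>y)\,\PP(a<z),\qquad
\PP(a<\min\{y,z\})\ge\PP(a<y)\,\PP(a<z),
\end{equation}
because $(u+v-1)_+\le uv\le\min\{u,v\}$ for $u,v\in[0,1]$. Our two uses of \eqref{eq:corr} amount to special cases of the correlation inequality of T.~E.~Harris \cite{THarris}.

The only result we quote is the method of moments \cite[Section~6.1]{JLR}: if all joint factorial moments of finitely many counting variables converge to those of independent Poisson variables, then so does their joint distribution.

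\begin{tcolorbox}[title=Cycles of a random mapping]
\begin{lemma}\label{lem:map}
Let $f,g:[n]\to[n]$ be independent uniformly random maps. Let $h=f$ and $\theta=1$, or $h=g\circ f$ and $\theta=2$. Let $Z_\ell$ be the number of $\ell$-cycles of $h$, and $M$ the length of its longest cycle. Then
\begin{enumerate}
\item $\EE Z_\ell=q_\ell^\theta/\ell$ for every $\ell\ge1$;
\item any fixed finite set of the $Z_\ell$ converges jointly to independent $\Po(1/\ell)$ variables;
\item $M=\Theta_{\PP}(\sqrt n)$.
\end{enumerate}
\end{lemma}
\end{tcolorbox}

\begin{proof}
There are $(n)_\ell/\ell$ potential $\ell$-cycles. Each is a cycle of $f$ with probability $n^{-\ell}$. It is a cycle of $g\circ f$ with probability $q_\ell n^{-\ell}$, since $f$ must be injective on it and then $\ell$ values of $g$ are prescribed. This proves Part 1.

Let $S$ be the set of cyclic points of $h$, and $K=|S|$. Fix a set $S_0$ and a permutation $\pi$ of $[n]$ that moves only points of $S_0$. The map $h\circ\pi$ has the same law as $h$. It agrees with $h$ outside $S_0$, and has cyclic set $S_0$ exactly when $h$ does. Thus, given $S$, the restriction $h|_S$ is a uniform permutation.

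Fix $\ell_1,\dots,\ell_r$ with sum $k$. In a uniform permutation of $K\ge k$ points, the expected number of ordered tuples of distinct cycles with these lengths is
\[
\frac{(K)_k}{\ell_1\cdots\ell_r}\cdot\frac{(K-k)!}{K!}=\frac1{\ell_1\cdots\ell_r}.
\]
For $h$, this expectation is therefore $\PP(K\ge k)/(\ell_1\cdots\ell_r)$. Comparing the case $r=1$ with Part 1 gives $\PP(K\ge k)=q_k^\theta$. This tends to $1$ for fixed $k$, which proves Part 2. By \eqref{eq:q} it also shows that $K=\Theta_{\PP}(\sqrt n)$.

Given $S$, the cycle through $\min S$ has length $\ell\in[K]$ with probability $(K-1)_{\ell-1}(K-\ell)!/K!=1/K$. So $\PP(M\le\delta K)\le\delta$ for all $\delta>0$. Since $M\le K$, Part 3 follows.
\end{proof}

\section{Random independent games}\label{sec:ind}

\begin{tcolorbox}
\begin{theorem}\label{thm:ind}
Part 1 of Theorem~\ref{thm:main} holds for independent games, and $\EE X_\ell=\mu_\ell$ for all $\ell\in[n]$.
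\end{theorem}
\end{tcolorbox}

\begin{proof}
The maps $f$ and $g$ are independent and uniform, and the $2\ell$-cycles of $\D$ correspond bijectively to the $\ell$-cycles of $g\circ f$. Apply Lemma~\ref{lem:map} with $\theta=2$, and \eqref{eq:q}. By \eqref{eq:cut}, $\EE T_n=\sum_{\ell\le\sqrt n}1/\ell+O(1)=\frac12\log n+O(1)$.
\end{proof}

\section{Random symmetric games}\label{sec:sym}

As in \cite{KLZ}, let $U_\ell$ count the $2\ell$-cycles of $\D$ that are invariant under exchanging $r_i$ and $c_i$ for all $i$. Let $V_\ell$ count those whose row indices are disjoint from their column indices.

\begin{tcolorbox}
\begin{theorem}\label{thm:sym}
Part 2 of Theorem~\ref{thm:main} holds. Moreover, in a symmetric game $X_\ell=U_\ell+V_\ell$ and $\EE X_\ell=(q_\ell\ind{\ell\text{ odd}}+q_{2\ell})/\ell$ for all $\ell\in[n]$, and $(U_\ell,V_\ell/2)\dto(W_1\ind{\ell\text{ odd}},W_2)$ for fixed $\ell$.
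\end{theorem}
\end{tcolorbox}

\begin{proof}
Here $f=g$ is a uniform map, and a step in $\D$ applies $f$ to the index and changes side. So an $m$-cycle of $f$ gives one invariant $2m$-cycle of $\D$ if $m$ is odd. If $m$ is even, it gives two $m$-cycles, each with disjoint row and column indices. All cycles of $\D$ arise in this way. In the notation of Lemma~\ref{lem:map} with $\theta=1$,
\[
U_\ell=Z_\ell\ind{\ell\text{ odd}},\qquad V_\ell=2Z_{2\ell},\qquad M\le2\ell_{\max}\le2M.
\]
The lemma and \eqref{eq:q} give every claim except the total count. For that, \eqref{eq:cut} gives
\[
\EE T_n=\sum_{m\ge1}\frac{q_m}m+\sum_{m\text{ even}}\frac{q_m}m=\frac12\log n+\frac14\log n+O(1).\qedhere
\]
\end{proof}

\section{Random antisymmetric and zero-sum games}\label{sec:coupling}

\subsection{The coupling}

Take an independent game $(\bm A^\circ,\bm B^\circ)$ with entries uniform on $(0,1)$, and let $\Dz$ be its digraph. Pair $b^\circ_{ij}$ with $a^\circ_{ij}$ in the zero-sum case, and with $a^\circ_{ji}$ in the antisymmetric case. We call paired entries \emph{partners}. Define $(\bm A,\bm B)$ by the following rule.
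\begin{quote}
\emph{In each pair, keep the larger entry and overwrite the smaller entry with minus the larger.}
\end{quote}
Then $\bm B=-\bm A$ or $\bm B=-\bm A^{\mathsf T}$, respectively. The entries of $\bm A$ come from disjoint pairs, so they are i.i.d., and their distribution is continuous. The digraph $\D$ of $(\bm A,\bm B)$ thus has the required law. The rule never raises an entry, so \emph{an arc of $\Dz$ whose payoff is not overwritten is also an arc of $\D$}.

Call $C\in\cC_{2\ell}$ \emph{admissible} if no two of its arcs have payoffs that are partners. In the zero-sum case this just means that $\ell\ge2$. In the antisymmetric case, $C$ is inadmissible exactly when it contains a symmetric pair of arcs $r_i\to c_j$ and $c_i\to r_j$. Such a cycle cannot occur in $\D$, as $a_{ji}$ would be both the minimum and the maximum of column $i$. The proportion $\rho_\ell$ of these cycles in $\cC_{2\ell}$ satisfies
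\begin{equation}\label{eq:rho}
\rho_1=\frac1n,\qquad \rho_\ell\le\frac{\ell^2}{n(n-1)}\quad(\ell\ge2).
\end{equation}
Indeed, for $\ell=1$ the condition is $i=j$. For $\ell\ge2$ we must have $i\ne j$, so the two arcs share no vertex. There are at most $\ell^2$ choices for their positions along the cycle. In a uniformly labelled cycle, each choice receives matching labels with probability $1/(n(n-1))$.

\begin{tcolorbox}
\begin{lemma}\label{lem:key}
In both models, every admissible $C\in\cC_{2\ell}$ satisfies
\[
\Bigl(1-\frac{2\ell}{n+1}\Bigr)\frac1{n^{2\ell}}
\le\PP(C\subset\D\cap\Dz)\le\PP(C\subset\D)\le\frac1{(n-1)^{2\ell}}.
\]
\end{lemma}
\end{tcolorbox}

\begin{proof}
\textbf{Lower bound.} Condition on $C\subset\Dz$, an event of probability $n^{-2\ell}$. It prescribes the position of the maximum in $\ell$ columns of $\bm A^\circ$ and $\ell$ rows of $\bm B^\circ$, and leaves the two matrices independent. The payoff of an arc of $C$ is now distributed as the maximum of $n$ uniform variables. Its partner lies in the other matrix and, by admissibility, is not a prescribed maximum. So the partner is either uniform on $(0,1)$, or uniform below the maximum of its own row or column. In either case it is stochastically at most a uniform variable, and exceeds the payoff with probability at most $1/(n+1)$. By the union bound, with probability at least $1-2\ell/(n+1)$ no payoff of $C$ is overwritten, and then $C\subset\D$.

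\textbf{Upper bound.} We use only the i.i.d.\ matrix $\bm A$. Each arc $e$ of $C$ requires one cell, which we \emph{mark}, to be extreme in a line (a row or a column) of $\bm A$. The arc leaving $c_j$ marks the maximum of column $j$. The arc leaving $r_i$ marks the minimum of row $i$ in the zero-sum case, and of column $i$ in the antisymmetric case. The $2\ell$ marked cells are distinct by admissibility, and each of these lines contains at most two of them. Let $F_e$ be the event that the cell of $e$ compares as required with all \emph{unmarked} cells of its line. There are at least $n-2$ such cells, so $\PP(F_e)\le1/(n-1)$.

Fix the marked values. The unmarked entries are independent, and the events $F_e$ impose at most one lower bound and one upper bound on each of them. By \eqref{eq:corr},
\[
\PP\Bigl(\bigcap_eF_e\Bigm|\text{marked values}\Bigr)\le\prod_e\PP(F_e\mid\text{marked values}).
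\]
Each factor depends only on its own marked value, so the factors are independent. Taking expectations, $\PP(C\subset\D)\le\prod_e\PP(F_e)\le(n-1)^{-2\ell}$.
\end{proof}

\subsection{Cycle counts and the longest cycle}

\begin{tcolorbox}
\begin{theorem}\label{thm:coupling}
Let $\ell_0=1$ for antisymmetric games and $\ell_0=2$ for zero-sum games. Let $\Delta_\ell$ count the $2\ell$-cycles that lie in exactly one of $\D$ and $\Dz$. Then
\begin{equation}\label{eq:delta}
\EE\Delta_\ell=O(\ell/n)\,\mu_\ell\quad(\ell_0\le\ell\le n),
\qquad\text{and}\qquad\sum_{\ell\ge\ell_0}\EE\Delta_\ell=O(n^{-1/2}).
\end{equation}
Consequently, with probability $1-O(n^{-1/2})$ the two digraphs have the same cycles of length at least $2\ell_0$, and Part 1 of Theorem~\ref{thm:main} holds in both models.
\end{theorem}
\end{tcolorbox}

\begin{proof}
We have $(n/(n-1))^{2\ell}\le e^{2\ell/(n-1)}=1+O(\ell/n)$. By Lemma~\ref{lem:key}, an admissible cycle lies in exactly one of the digraphs with probability
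\[
\PP(C\subset\D)+n^{-2\ell}-2\,\PP(C\subset\D\cap\Dz)=O(\ell/n)\,n^{-2\ell}.
\]
Inadmissible cycles with $\ell\ge\ell_0$ exist only in the antisymmetric case. They can occur only in $\Dz$, and contribute $\rho_\ell\mu_\ell=O(\ell/n)\mu_\ell$ in total. This gives the first estimate. The second follows since $\sum_\ell\ell\mu_\ell=\sum_\ell q_\ell^2=O(\sqrt n)$, and Markov's inequality shows that the cycles coincide with the stated probability.

The Poisson limits and the order of $\ell_{\max}$ are now inherited from Theorem~\ref{thm:ind}. The first estimate in \eqref{eq:delta} gives $\EE X_\ell\sim\mu_\ell$ whenever $\ell_0\le\ell=o(n)$. The second shows that $\sum_{\ell\ge\ell_0}\EE X_\ell=\frac12\log n+O(1)$.

It remains to count $2$-cycles in a zero-sum game. These are the cells that are smallest in their row and largest in their column. For a given cell, this happens in $((n-1)!)^2$ of the orderings of the $2n-1$ entries involved. We obtain Goldman's formula $\EE X_1=(n!)^2/(2n-1)!$, which tends to $0$.
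\end{proof}

\subsection{Finer error terms}\label{sec:finer}

Theorems 4.5 and 6.2 of \cite{KLZ} contain relative errors of order $\ell^2/n^2$. Theorem~\ref{thm:main} does not need them. For completeness we obtain them here by shortening the calculations of \cite{KLZ}. In the zero-sum bound, their additional error term $8n^2\ell^2/4^n$ disappears.

\begin{tcolorbox}
\begin{proposition}\label{prop:finer}
Let $2\le\ell\le n$.
\begin{enumerate}
\item In an antisymmetric game, $\EE X_1=1-1/n$ and
\[
1-\frac{\ell^2}{n(n-1)}\le\frac{\EE X_\ell}{\mu_\ell}\le1+\frac{3\ell^2}{n^2}\le4.
\]
\item In a zero-sum game with $n\ge3$, $\EE X_\ell\le e^{2\ell/(n-1)}\mu_\ell$, and every $C\in\cC_{2\ell}$ satisfies
\[
1-\frac{\ell^2}{(n-2)^2}\le(n-1)^{2\ell}\,\PP(C\subset\D)\le1.
\]
\end{enumerate}
\end{proposition}
\end{tcolorbox}

\begin{proof}
\textbf{Part 1.} Let $s$ be the number of indices $i$ with both $r_i$ and $c_i$ on $C$. An admissible $C$ prescribes both extremes of $s$ columns and one extreme of $2\ell-2s$ others, so it has probability $n^{-2\ell}(n/(n-1))^s$. In particular, each of the $n(n-1)$ admissible $2$-cycles has probability $n^{-2}$. Since $(n/(n-1))^n\le4$, convexity gives $1\le(n/(n-1))^s\le1+3s/n$. The average of $s$ over $\cC_{2\ell}$ is $\ell^2/n$, and \eqref{eq:rho} completes the proof.

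\textbf{Part 2.} The upper bounds come from Lemma~\ref{lem:key}. For the lower bound, take the entries of $\bm A$ uniform on $(0,1)$. For the rows $i$ and columns $j$ of $C$, condition on the marked minima $y_i$ and the marked maxima $1-z_j$, and put $t_{ij}=y_iz_j/((1-y_i)(1-z_j))$. Each of the $\ell^2$ crossing cells $(i,j)$ must lie in $[y_i,1-z_j]$. For an unmarked cell this has probability $(1-y_i)(1-z_j)(1-t_{ij})_+$. For a marked cell it has probability $\ind{t_{ij}\le1}\ge(1-t_{ij})_+$. Every other cell of these lines contributes a factor $1-y_i$ or $1-z_j$. As each line has $n-2$ unmarked cells and $\prod(1-t_{ij})_+\ge1-\sum t_{ij}$,
\[
\PP(C\subset\D)\ge\int_{(0,1)^{2\ell}}\Bigl(1-\sum_{i,j}t_{ij}\Bigr)\prod_i(1-y_i)^{n-2}\prod_j(1-z_j)^{n-2}\,d\bm y\,d\bm z.
\]
Now use $\int_0^1(1-y)^{n-2}dy=\frac1{n-1}$ and $\int_0^1y(1-y)^{n-3}dy=\frac1{(n-1)(n-2)}$.
\end{proof}

\section{Random common-interest games}\label{sec:common}

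Let $\bm B=\bm A$. The \emph{line} of $r_i$ is row $i$, the line of $c_j$ is column $j$, and the \emph{cell} of an arc is the intersection of the lines of its endpoints. An arc belongs to $\D$ exactly when its cell holds the maximum of the line of its tail.

\subsection{Cycle and path counts}

\begin{tcolorbox}
\begin{theorem}\label{thm:count}
In a common-interest game every cycle has length $2$, and $\EE T_n=n^2/(2n-1)$. The number $Y_k$ of paths with $k\ge1$ arcs satisfies $\EE Y_k\le2n/k!$ and, for $k\le n$,
\[
\EE Y_k=\frac{2n}{k!}\exp\Bigl(-\frac{k^2}{8n}-\frac{k^3}{32n^2}+O\Bigl(\frac kn+\frac{k^4}{n^3}\Bigr)\Bigr).
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
If $u\to v\to w$ in $\D$ and $w\ne u$, then both cells lie in the line of $v$, so the second payoff is larger. This excludes cycles of length at least $4$. A $2$-cycle is a cell that is largest among the $2n-1$ cells of its row and column, which gives $\EE T_n$.

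Fix a potential path $v_0\to\dots\to v_k$. The union $Q_i$ of the lines of $v_0,\dots,v_{i-1}$ has $H(i)=in-\lfloor i/2\rfloor\lceil i/2\rceil$ cells. Since payoffs increase along paths, the path occurs exactly when, for each $i$, its $i$th cell holds the maximum of $Q_i$. That cell is outside $Q_{i-1}$, so the $i$th condition is independent of the relative order within $Q_{i-1}$. The path therefore has probability
\begin{equation}\label{eq:path}
\prod_{i=1}^k\frac1{H(i)}\ge\frac1{n^kk!}.
\end{equation}
Choosing the vertices one at a time, $\EE Y_k=2n\prod_{i=1}^k(n-\lfloor i/2\rfloor)/H(i)$ for $k<2n$. The $i$th factor is at most $1/i$, and for $i\le n$ it equals
\[
\frac{1+O(1/n)}i\cdot\frac{1-i/(2n)}{1-i/(4n)}
=\frac1i\exp\Bigl(-\frac i{4n}-\frac{3i^2}{32n^2}+O\Bigl(\frac1n+\frac{i^3}{n^3}\Bigr)\Bigr).
\]
Multiplying over $i\le k$ finishes the proof.
\end{proof}

\subsection{Longest path length}

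Arcs that have already been found can only help a path through new vertices.

\begin{tcolorbox}
\begin{lemma}\label{lem:pos}
In a common-interest game, if two sets $F$ and $P$ of potential arcs have no vertex in common, then $\PP(F\cup P\subset\D)\ge\PP(F\subset\D)\,\PP(P\subset\D)$.
\end{lemma}
\end{tcolorbox}

\begin{proof}
No cell of $F$ lies in the line of a vertex of $P$, and vice versa. Fix the values in the cells of $F\cup P$. Each of the two events then consists of a condition on its own fixed values, together with upper bounds, determined by those values, on the remaining entries. By \eqref{eq:corr}, the conditional probability that both occur is at least the product of their conditional probabilities. The two factors depend on disjoint sets of fixed values, so they are independent. Take expectations.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{thm:path}
In a common-interest game, for $1\le m\le n$ and $N=\lfloor n/(2m+2)\rfloor$,
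\[
\PP(L_n\ge m)\le\frac{2n}{m!}\qquad\text{and}\qquad\PP(L_n<m)\le\exp\Bigl(-\frac N{2^mm!}\Bigr).
\]
Consequently, $L_n\log\log n/\log n\to1$ in probability.
\end{theorem}
\end{tcolorbox}

\begin{proof}
The first bound is Markov's inequality for $Y_m$. For the second, perform $N$ trials. Each trial starts at the first row vertex not yet visited and follows $\D$ for $m$ steps. It \emph{succeeds} if its $m+1$ vertices are distinct and were not visited in earlier trials. All the trials together visit at most $N(m+1)\le n/2$ vertices.

Any given outcome of the earlier trials is exactly an event $\{F\subset\D\}$, where $F$ is the set of arcs traversed. From the next starting vertex there are at least $(n/2)^m$ potential paths of length $m$ that avoid the vertices of $F$, and at most one of them occurs. By Lemma~\ref{lem:pos} and \eqref{eq:path}, each has conditional probability at least $1/(n^mm!)$. So every trial succeeds with conditional probability at least $1/(2^mm!)$, whatever happened before. This gives the second bound.

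If $m\sim\gamma\log n/\log\log n$ with $\gamma>0$ fixed, then $m!$ and $2^mm!$ are both $n^{\gamma+o(1)}$, while $N=n^{1-o(1)}$. The first bound tends to $0$ when $\gamma>1$, and the second when $\gamma<1$.
\end{proof}

Theorems~\ref{thm:count} and \ref{thm:path} give Part 3 of Theorem~\ref{thm:main} and complete its proof.

\section{Concluding remarks}

Theorem~\ref{thm:coupling} applies to every statistic of the cycles of length at least four. In antisymmetric and zero-sum games, the law of such a statistic is within $O(n^{-1/2})$, in total variation, of its law in a random bipartite mapping. For zero-sum games the restriction on the length is necessary: by Theorem~\ref{thm:ind}, an independent game has a pure equilibrium with probability tending to $1-1/e$, while a zero-sum game has one with vanishing probability. The coupling shows the reason. The two payoffs of an equilibrium are partners, so one of them is always overwritten.

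\end{document}
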